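# Optimal Multitask Representations with Unequal Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Tasks that share a representation compete for it, and they rarely have the same amount of data. Ildiz, Zhao and Oymak (2024) characterized the optimal linear representation for few-shot multitask regression when all sample sizes are equal and the representation commutes with the covariances. They left unequal sample sizes open. We solve this problem. Tasks with the same sample size are pooled, and we require only that the pooled, whitened covariances commute. The smallest test risk over *all* representations of width $R$ is then asymptotically an explicit min–max formula with four scalars per distinct sample size. Linear programming produces a representation attaining it. With label noise, the error is $O(R^{-1/2})$ uniformly in the input dimension. Derivatives of the formula give the individual task risks. We also show that commutativity cannot be dropped: for two noncommuting tasks, one with twice as many samples as the other, the limiting optimal risk exists but is uncomputable.

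## 1 INTRODUCTION

As a language model grows, some tasks improve abruptly while others get worse (Wei et al., 2022; McKenzie et al., 2023). Ildiz et al. (2024) traced both effects to competition between tasks in a linear model. There, the tasks share a matrix $W\in\mathbb R^{d\times R}$, and each fits a minimum-norm head on its own samples. Their main result (Theorems 4.7 and 4.10) replaces the tasks by a single task with the average covariance and then optimizes $W$.

That reduction needs equal sample sizes. Otherwise, a feature can be fully learned by one task and nearly ignored by another, so its value depends on which task needs it. This leads to the question:

> **Q:** What is the optimal shared representation when tasks have different sample sizes? For which task covariances can its risk be computed?

Our contributions are:

(i) **Unequal sample sizes.** Theorem 3.5 gives the optimal risk and a representation attaining it. It covers the proportional regime of Ildiz et al. with any sample sizes, including noiseless tasks. The optimum is that of the true finite-sample risk, with no restriction on the eigenvectors or condition number of $WW^\top$. For equal sample sizes, no commutativity is needed.

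(ii) **Individual task risks.** For commuting tasks and almost every choice of task weights, all asymptotically optimal representations have the same individual risks. These are the derivatives of our formula (Proposition 3.6).

(iii) **Noncommuting tasks.** For two tasks with different sample sizes and noncommuting covariances, approximating the limiting optimal risk is at least as hard as the halting problem (Theorem 4.1). Thus either assumption of Ildiz et al. can be removed, but no computable characterization survives the removal of both.

### 1.1 Related Works

**Optimal representations:** Ildiz et al. (2024) is the closest work. It builds on Sun et al. (2021), who treat one task family and whose whitening step we use. Wu & Xu (2020) and Jin et al. (2024) optimize weighted ridge penalties, and Oravkin & Rebeschini (2021) optimize linear interpolators. Li et al. (2024) optimize features for an ensemble of ridgeless tasks, and Njaradi et al. (2026) optimize the representation size. Each of these works optimizes the risk at a single test-time sample size. Our relaxation and rounding follow the classical approach to separable nonconvex programs (Aubin & Ekeland, 1976).

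**Risk formulas:** The asymptotic risk of a fixed representation is known (Hastie et al., 2022), as are dimension-free multiplicative approximations (Cheng & Montanari, 2024; Misiakiewicz & Saeed, 2024). We use the standard leave-one-out method to prove the uniform version needed here.

**Uncomputability:** We rely on $\mathrm{MIP}^*=\mathrm{RE}$ (Ji et al., 2020). Its earlier applications include matrix moments (Goldbring & Hart, 2020), independent set games (Mančinska et al., 2025) and Gaussian network capacity (arXiv:2612.51166). Lai et al. (2024) prove NP-hardness of quadratic optimization over subspaces. Our encoding borrows the idea of perturbative gadgets from Hamiltonian complexity (Kempe et al., 2006).

## 2 PROBLEM SETUP

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\tau$ is the trace divided by the dimension. For matrices, $\|Y\|_2^2=\tau(Y^\top Y)$ and $\|Y\|_1=\tau((Y^\top Y)^{1/2})$. Projections are orthogonal.

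Task $k\in[K]$ has $N_k<R\le d$ independent samples $y=x^\top\beta_k+\varepsilon$, where $x\sim\mathcal N(0,\Sigma_{\mathcal X})$ and $\Sigma_{\mathcal X}\succ0$. The vector $\beta_k$ is centered with covariance $\Sigma_k$. The noise is centered with variance $\sigma_k^2\ge0$. Features, task vectors and noise are independent. For $W$ of rank $R$ and weights $w_k>0$, define

$$
\mathcal R_k(W)=\mathbb E\big\|\Sigma_{\mathcal X}^{1/2}\big(W(X_kW)^\dagger y_k-\beta_k\big)\big\|^2+\sigma_k^2,
\qquad \mathcal R=\sum_kw_k\mathcal R_k,\qquad \mathcal R^*=\inf_W\mathcal R(W).
$$

Ildiz et al. take $w_k\propto N_k$. After whitening, the risk depends on the matrices only through

$$
\tilde\Sigma_k=\Sigma_{\mathcal X}^{1/2}\Sigma_k\Sigma_{\mathcal X}^{1/2},\qquad A=\Sigma_{\mathcal X}^{1/2}WW^\top\Sigma_{\mathcal X}^{1/2}.
$$

Every positive semidefinite $A$ of rank $R$ can occur. Let $n_1<\dots<n_L$ be the distinct sample sizes, and pool the tasks:

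$$
S_\ell=\sum_{k:N_k=n_\ell}w_k\tilde\Sigma_k,\qquad v_\ell=\sum_{k:N_k=n_\ell}w_k\sigma_k^2 .
$$

For $N<\operatorname{rank}A$, define $\xi>0$ and $Z,P,D$ by

$$
Z=(I+\xi A)^{-1},\qquad P=I-Z,\qquad \operatorname{tr}P=N,\qquad D=\operatorname{tr}(PZ)/N.
$$

A subscript $\ell$ means $N=n_\ell$. The asymptotic risk in Theorem 4.5 of Ildiz et al. then reads

$$
F(A)=\sum_\ell F_\ell(A),\qquad F_\ell(A)=\frac{\operatorname{tr}(S_\ell Z_\ell^2)+v_\ell}{D_\ell}. \tag{1}
$$

To optimize over all $W$, we need to control the true risk uniformly in $A$.

**Proposition 2.1** *Let $A$ have eigenvalues $a_1\ge\dots\ge a_d$ and orthonormal eigenvectors $u_i$. Put $z_i=(1+\xi a_i)^{-1}$ and $z_0=1$. A task with $N$ samples has risk $\sigma^2b_0+\sum_{i\ge1}b_i\,u_i^\top\tilde\Sigma u_i$, where the $b_i\ge0$ depend only on $A$ and $N$. Moreover:*

*(a) For each $\delta>0$ there are $C,N_0$ such that $D\ge\delta$ and $N\ge N_0$ imply $|b_i-z_i^2/D|\le Cz_i^2/\sqrt N$ for all $i\ge0$.*

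*(b) For each $\zeta\in(0,1)$ there are $\eta(\zeta)>0$ and $N_0$ such that $D<\eta(\zeta)$ and $N\ge N_0$ imply $b_i\ge2/\zeta$ for $i=0$ and for all $i>(1+\zeta)N$.*

*The constants do not depend on $A$ or $d$.*

Appendix A contains the proof.

## 3 FEW-SHOT LEARNING WITH UNEQUAL SAMPLE SIZES

We first reduce the choice of $W$ to scalar problems. We then solve the multitask problem and turn to individual risks.

**Assumption 3.1** *The matrices $S_1,\dots,S_L$ commute, and $cR\le n_\ell\le(1-c)R$ for some $c>0$ and all $\ell$. The risk of the zero predictor is normalized so that $\sum_\ell(\operatorname{tr}S_\ell+v_\ell)\le1$.*

This assumption is in force throughout the section. Fix a common orthonormal eigenbasis, with $S_\ell e_i=s_{\ell i}e_i$.

### 3.1 Transforming Matrix Problems into Scalar Problems

Take $\xi\in(0,\infty)^L$, $\delta\in(0,1]^L$ and $\lambda,\gamma\in\mathbb R^L$. For a *level* $a\in[0,\infty]$, put $z_\ell(a)=(1+\xi_\ell a)^{-1}$ and $p_\ell=1-z_\ell$. The *score* of direction $e_i$ is

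$$
\phi_i=\max_{a\in[0,\infty]}\sum_{\ell}\Big[\frac{s_{\ell i}}{\delta_\ell}\big(1-z_\ell(a)^2\big)-\lambda_\ell p_\ell(a)-\gamma_\ell p_\ell(a)^2\Big]. \tag{2}
$$

Sort the scores as $\phi_{(1)}\ge\dots\ge\phi_{(d)}$. Our formula for the optimal risk is

$$
\Phi=\inf_{\xi,\delta}\ \sup_{\lambda,\gamma}\ \Big\{\sum_{\ell}\Big[\frac{\operatorname{tr}S_\ell+v_\ell}{\delta_\ell}-n_\ell\lambda_\ell-n_\ell(1-\delta_\ell)\gamma_\ell\Big]-\sum_{i=1}^R\phi_{(i)}\Big\}. \tag{3}
$$

To connect (3) to representations, we allow a direction to be split between levels. A *design* $x$ assigns to each $i\in[d]$ a finitely supported probability distribution $(x_{ia})_a$ on $[0,\infty)$, with $\sum_i\sum_{a>0}x_{ia}=R$. Write $\int f=\sum_{i,a}x_{ia}f(i,a)$. A design determines $\xi_\ell$ through $\int p_\ell=n_\ell$, and we set

$$
D_\ell(x)=\frac1{n_\ell}\int p_\ell z_\ell,\qquad F(x)=\sum_\ell\frac{v_\ell+\int s_\ell z_\ell^2}{D_\ell(x)}.
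$$

Every $A$, whether or not it commutes with the $S_\ell$, gives the design $x_{ia}=\sum_{j:a_j=a}(e_i^\top u_j)^2$. This design has the same $D_\ell$ and $F$ as $A$.

**Lemma 3.2** $\Phi=\inf_xF(x)\le1/c$.

The proof also describes the optimizers. Whenever the supremum in (3) is attained, an optimal design for that $(\xi,\delta)$ keeps the directions with the highest scores, at levels maximizing (2).

For noiseless tasks, a small $D_\ell$ need not make $F$ large, so Proposition 2.1(a) alone does not suffice. The next lemma handles this case.

**Lemma 3.3** *Suppose $n_{\ell+1}-n_\ell\ge cR$ for $\ell<L$. For $\epsilon\in(0,1)$ there are $\delta_0>0$ and $R_0$, depending only on $(c,\epsilon)$, with the following property. For each design $x$ there is a design $x'$ with*

$$
\min_\ell D_\ell(x')\ge\delta_0,\qquad F(x')\le(1+\epsilon)F(x)+\epsilon .
$$

*If $x$ comes from a representation $W$ and $R\ge R_0$, then also $F(x')\le(1+\epsilon)\mathcal R(W)+\epsilon$.*

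### 3.2 Solution of the Multitask Problem

For fixed $\xi$ and $\delta$, the design problem is linear. This suggests the following procedure.

> **Algorithm 1** Representation for unequal sample sizes
>
> **Given** $\delta_0\in(0,c]$ and a mesh $h$, let $\mathcal G=\{e^{jh}:j\in\mathbb Z,\ 0\le jh\le2L\log(1/h)\}$.
>
> 1. For every $(\xi,\delta)$ with $1/\xi_\ell\in\mathcal G$ and $\delta_\ell\in h\mathbb Z\cap[\delta_0/2,1]$, solve this linear program over designs with levels in $\mathcal G\cup\{0\}$:
> $$\min\sum_\ell\frac{v_\ell+\int s_\ell z_\ell^2}{\delta_\ell}\quad\text{s.t.}\quad\Big|\int p_\ell-n_\ell\Big|\le2hR,\quad\int p_\ell z_\ell\ge n_\ell\delta_\ell\quad\forall\ell.$$
> 2. Take an optimal vertex of the program with the smallest value. Let $a_i$ be the largest level it uses for direction $i$.
> 3. While more than $R$ levels are positive, set to zero the positive level whose direction has the smallest $\sum_\ell s_{\ell i}$.
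>
> **Return** $\widehat W=\Sigma_{\mathcal X}^{-1/2}\,[\sqrt{a_i}\,e_i]_{i:a_i>0}$.

There are $O_L(h^{-3L})$ programs, each with $O_L(d/h^2)$ variables.

**Lemma 3.4** *For $h$ small and $R$ large in terms of $(c,\delta_0)$, the output has $\min_\ell D_\ell\ge\delta_0/4$ and*

$$
\mathcal R(\widehat W)\le\inf\{F(x):\min_\ell D_\ell(x)\ge\delta_0\}+C(c,\delta_0)\,(h+R^{-1/2}).
$$

These lemmas give our main result.

**Theorem 3.5** *Suppose Assumption 3.1 holds.*

*(a) Let $n_{\ell+1}-n_\ell\ge cR$ for $\ell<L$. For every $\epsilon>0$ there are $\delta_0,h,R_0$, depending only on $(c,\epsilon)$, such that for $R\ge R_0$,*

$$
\Phi-\epsilon\ \le\ \mathcal R^*\ \le\ \mathcal R(\widehat W)\ \le\ \Phi+\epsilon. \tag{4}
$$

*(b) If instead $v_\ell\ge c$ for all $\ell$, then (4) holds for $R\ge R_0(c)$ with $\epsilon=C(c)/\sqrt R$, $\delta_0=c^2/2$ and $h=R^{-1/2}$.*

*In both cases, a task with $N_k=n_\ell$ has risk*

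$$
\mathcal R_k(\widehat W)=\big(1+O(R^{-1/2})\big)\,\frac{\operatorname{tr}(\tilde\Sigma_kZ_\ell^2)+\sigma_k^2}{D_\ell}.
$$

The spacing condition in (a) is automatic when $K$ and the ratios $N_k/R$ are fixed, as in Ildiz et al. For $L=1$, commutativity is vacuous and the score is nondecreasing in $s_{1i}$. This recovers their choice of the leading eigenspace.

### 3.3 Individual Task Risks

We now view $\Phi$ as a function of the weights $w$.

**Proposition 3.6** *Let $R\to\infty$ with $K$ and the ratios $N_k/R$ fixed, with commuting $\tilde\Sigma_k$, and with $\operatorname{tr}\tilde\Sigma_k+\sigma_k^2$ bounded. Suppose $\Phi\to\Phi_\infty$ pointwise on $(0,\infty)^K$. Then $\Phi_\infty$ is differentiable at almost every $w$. At each such $w$, every sequence with $\mathcal R(W)-\mathcal R^*\to0$ satisfies $\mathcal R_k(W)\to\partial\Phi_\infty/\partial w_k$ for all $k$.*

For example, $\Phi$ is unchanged when $(\tilde\Sigma_k,R,N_k)$ is replaced by $(\tilde\Sigma_k\otimes I_m/m,\,mR,\,mN_k)$, as one sees by dividing $\lambda,\gamma$ by $m$. All proofs for this section are in Appendix B.

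**The cost of averaging:** Take two noiseless tasks with $R=d$, $n_1=0.4d$ and $n_2=0.8d$. Let $dS_1$ and $dS_2$ project onto disjoint sets of $0.3d$ coordinates. Give these two sets and the remaining coordinates the levels $t^2$, $t$ and $1$. As $t\to\infty$, both numerators in (1) vanish while $(D_1,D_2)\to(1/6,1/8)$. Hence $\Phi=0$. In contrast, any $A$ that is a function of $S_1+S_2$ gives the two sets the same level. Then $p_1\le2/3$ on them, so $F(A)\ge1/30$.

## 4 NONCOMMUTING TASKS

We now show that Theorem 3.5 has no computable extension to arbitrary covariances. Let $\Gamma_1,\Gamma_2$ be positive definite matrices of size $d_0$, a multiple of 8. For $d=d_0m$, consider

$$
\Sigma_{\mathcal X}=I,\quad\Sigma_k=\frac{\Gamma_k\otimes I_m}{d},\quad\sigma_k^2=1,\quad(N_1,N_2,R)=\Big(\frac d8,\frac d4,\frac d2\Big),\quad w=\Big(\frac13,\frac23\Big). \tag{5}
$$

Write $\mathcal R_m^*$ for the optimal risk.

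**Theorem 4.1** *The limit $\mathcal R^*_\infty=\lim_m\mathcal R_m^*$ exists. There is an algorithm that maps a Turing machine to rational matrices $\Gamma_1,\Gamma_2$ with $\|\Gamma_k-I\|\le1/2$, and to rationals $r<r'$, such that*

$$
\mathcal R_\infty^*\le r\ \text{ if the machine halts},\qquad\mathcal R_\infty^*\ge r'\ \text{ otherwise}.
$$

*Hence no algorithm, given rational $\Gamma_1,\Gamma_2$ and $\epsilon>0$, always computes $\mathcal R_\infty^*$ to within $\epsilon$.*

The first step expands the risk around isotropic tasks.

**Lemma 4.2** *In (5), write $\Sigma_k=(I+H_k)/d$ with $\|H_k\|\le h$, where $h$ is below an absolute constant. Put*

$$
\kappa=\tfrac{71}{48},\quad F_0=\tfrac{71}{24}+\tfrac49\tau(H_1)+\tfrac43\tau(H_2),\quad\bar B=\tfrac7{36}H_1+H_2,\quad\bar T=\tfrac1{16}H_1+\tfrac16H_2 .
$$

*If $\Pi$ projects onto the range of $A$, then for an absolute constant $C$,*

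$$
F(A)\ge F_0-\tau(\bar B\Pi)-\kappa^{-1}\|\Pi\bar T\Pi\|_2^2-Ch^3.
$$

*If $\tau(\bar T\Pi)=0$, some $A$ with this range satisfies the reverse inequality with $+Ch^3$.*

There are now two effective covariances: $\bar B$ measures the gain from keeping a feature, and $\bar T$ the gain from reweighting it. With equal sample sizes they would be proportional. Here they can be prescribed independently, which lets one subspace encode many interacting projections.

Given rationals $\mu_{ij}=\mu_{ji}\ge0$ and $\nu_i$ for $i,j\in[n]$, define

$$
\omega_m=\max_{Q_1,\dots,Q_n}\ \sum_{i<j}\mu_{ij}^2\|Q_i-Q_j\|_2^2+\sum_i\nu_i\tau(Q_i),\qquad\omega=\sup_m\omega_m, \tag{6}
$$

where the $Q_i$ are real $m\times m$ projections. Index $4n$ coordinates by $\pm1,\dots,\pm n$ and $2n$ spare indices. Let $T$ be diagonal, with $t_i=i$ on signed indices and $t_i=0$ on spare ones. Set $B_{ii}=\epsilon^2\nu_{|i|}$ on signed indices, and $B_{ij}=\epsilon\mu_{|i||j|}|i-j|$ for distinct indices of the same sign. All other entries of $B$ vanish. We also write $T,B$ for their tensor products with $I_m$.

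**Lemma 4.3** *Let $J(\Pi)=\frac12\|T\Pi-\Pi T\|_2^2-\tau(B\Pi)$ and $0<\epsilon\le1$. Every projection of rank $2nm$ satisfies*

$$
J(\Pi)\ge-\frac{\epsilon^2\omega_m}{2n}-C\epsilon^3 .
$$

*Some such projection has $\tau(T\Pi)=0$ and satisfies the reverse inequality with $+C\epsilon^3$. Here $C$ is computable from $(n,\mu,\nu)$ and independent of $m$.*

**Lemma 4.4** *From a Turing machine one can compute an even $n$, coefficients $\mu,\nu$, and a rational $\omega_0$ such that $\omega\ge\omega_0$ if the machine halts and $\omega\le\omega_0-1/8$ otherwise.*

Appendix C proves the three lemmas and combines them.

## 5 DISCUSSION

With unequal sample sizes, the competition between tasks is decided by the scores (2), which take the place of the eigenvalues of an average covariance. When the pooled covariances commute, these scores determine the optimal risk. When they do not, even two well-conditioned tasks make the limit uncomputable.

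Algorithm 1 is polynomial in $d$ for a fixed number $L$ of distinct sample sizes, but exponential in $L$. We do not know whether this is necessary. Also, the gap $r'-r$ in Theorem 4.1 depends on the machine, so the theorem does not exclude approximation to a fixed accuracy.

## References

J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1976.

C. Cheng and A. Montanari. Dimension free ridge regression. *Annals of Statistics*, 2024.

I. Goldbring and B. Hart. The universal theory of the hyperfinite II₁ factor is not computable. arXiv:2006.05629, 2020.

N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

T. Hastie, A. Montanari, S. Rosset, and R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 2022.

M. E. Ildiz, Z. Zhao, and S. Oymak. Understanding inverse scaling and emergence in multitask representation learning. *AISTATS*, 2024.

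Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen. MIP\* = RE. arXiv:2001.04383, 2020.

Y. Jin, K. Balasubramanian, and D. Paul. Meta-learning with generalized ridge regression: High-dimensional asymptotics, optimality and hyper-covariance estimation. Preprint, 2024.

J. Kempe, A. Kitaev, and O. Regev. The complexity of the local Hamiltonian problem. *SIAM Journal on Computing*, 2006.

S.-J. Kim, V. Paulsen, and C. Schafhauser. A synchronous game for binary constraint systems. *Journal of Mathematical Physics*, 2018.

Z. Lai, L.-H. Lim, and K. Ye. Grassmannian optimization is NP-hard. arXiv:2406.19377, 2024.

Y. Li, S. Sen, and B. Adlam. Understanding optimal feature transfer via a fine-grained bias-variance analysis. arXiv:2404.12481, 2024.

L. Mančinska, P. Spaas, T. Spirig, and M. Vernooij. Gap-preserving reductions and RE-completeness of independent set games. arXiv:2505.05253, 2025.

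I. McKenzie et al. Inverse scaling: When bigger isn't better. *TMLR*, 2023.

T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938, 2024.

V. Njaradi, C. Dominé, R. Swanson, M. Mondelli, and A. Saxe. Optimal representation size: High-dimensional analysis of pretraining and linear probing. arXiv:2605.20105, 2026.

E. Oravkin and P. Rebeschini. On optimal interpolation in linear regression. *NeurIPS*, 2021.

Y. Sun, A. Narang, H. I. Gulluk, S. Oymak, and M. Fazel. Towards sample-efficient overparameterized meta-learning. *NeurIPS*, 2021.

*The uncomputability of Gaussian network capacity.* arXiv:2612.51166.

J. Wei et al. Emergent abilities of large language models. *TMLR*, 2022.

D. Wu and J. Xu. On the optimal weighted ℓ₂ regularization in overparameterized linear regression. *NeurIPS*, 2020.

# Supplementary Materials

## A Proof of Statements in Section 2

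The first lemma applies to both matrices and designs. For a matrix, $\int$ denotes the sum over eigenvalues.

**Lemma A.1** *Suppose that at a trial value of $\xi$ we have $\int pz=\Delta>0$ and $|\int p-N|\le r\le\Delta/2$. Moving $\xi$ to the solution of $\int p=N$ multiplies every $z$ and every $pz$ by a factor in $[e^{-2r/\Delta},e^{2r/\Delta}]$.*

**Proof.** With $t=\log\xi$, we have $\partial_tp=pz$, $|\partial_tz|\le z$ and $|\partial_t(pz)|\le pz$. Moving $t$ by $s\le1$ in either direction therefore moves $\int p$ by at least $\Delta(1-e^{-s})\ge\Delta s/2$. Take $s=2r/\Delta$. ∎

**Proof of Proposition 2.1.** Whiten, diagonalize $A$, and rescale it so that $\xi=1$. Thus $p_i=a_iz_i$. The data matrix $X$ has independent columns $g_i\sim\mathcal N(0,I_N)$. Add a column $g_0$ with $a_0=0$, and put

$$
G=\frac1N\sum_ia_ig_ig_i^\top,\quad G_j=G-\frac{a_j}Ng_jg_j^\top,\quad q_j=\frac{g_j^\top G_j^{-1}g_j}N,\quad V(A)=\frac1{N^2}\sum_ia_i^2\|G^{-1}g_i\|^2 .
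$$

The estimator is $AX^\top G^{-1}y/N$. Averaging over sign changes of the columns removes the cross terms between coordinates of $\beta$. The Sherman–Morrison formula then gives the stated decomposition, with

$$
b_j=\mathbb E\,\frac{1+\psi_j}{(1+a_jq_j)^2},\qquad\psi_j=\frac1{N^2}\sum_{i\ne j}a_i^2(g_i^\top G_j^{-1}g_j)^2. \tag{7}
$$

Let $A_{-j}$ be $A$ with $a_j$ set to zero. Given the other columns, $\psi_j$ is a nonnegative Gaussian quadratic form. Its mean is $V(A_{-j})$ and its second moment is at most $3V(A_{-j})^2$.

*Part (a).* Write $Y=O_*(t)$ if, for each fixed $r$, $\|Y\|_{L^r}\le C(r,\delta)t$ whenever $N\ge N_0(r,\delta)$. By the inequalities of Hölder and Minkowski, such bounds pass to products and to deterministic weighted averages.

*Step 1: $\|G_j^{-1}\|=O_*(1)$.* The numbers $p_i+p_iz_i$ lie in $[0,1]$ and are at most $2a_i$. Their sum over $i\ne j$ is at least $N'=\lfloor(1+\delta)N\rfloor-1$. They therefore dominate a convex combination of indicators of $N'$-element sets. Hence $2NG_j$ dominates a convex combination of matrices $YY^\top$, with each $Y$ standard Gaussian of size $N\times N'$. For $N'\ge N+4$ and $t\ge1$, Halko et al. (2011, Proposition 10.4) give

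$$
\Pr\Big(\|Y^\dagger\|\ge\frac{e\sqrt{N'}}{N'-N+1}\,t\Big)\le t^{-(N'-N+1)} .
$$

Convexity of $1/\lambda_{\min}$ proves the claim.

*Step 2: $1/q_j=O_*(1)$.* Call $i$ heavy if $z_i<\delta/4$, and light otherwise. Heavy indices contribute at most $\delta N/4$ to $\sum p_iz_i$, so $\sum_{\rm light}p_i\ge3\delta N/4$. There are thus at most $(1-\delta/2)N$ heavy indices. Also $\sum_{\rm light}a_i\le4N/\delta$.

Let $f$ be the component of $g_j$ orthogonal to the heavy columns other than $j$. Cauchy–Schwarz gives $\|f\|^4\le Nq_j\,f^\top G_jf$, that is,

$$
\frac1{q_j}\le\frac N{\|f\|^2}\cdot\frac1N\sum_{i\ne j\ \rm light}a_i\Big(\frac{g_i^\top f}{\|f\|}\Big)^2 .
$$

Here $\|f\|^2$ is chi-squared with at least $\delta N/2$ degrees of freedom, and $f$ is independent of the columns in the sum. Both factors are $O_*(1)$.

*Step 3: the fixed point.* Put $m_k=\operatorname{tr}(G^{-k})/N$ and $r_j=g_j^\top G_j^{-2}g_j/N$. Interlacing gives $|\operatorname{tr}G_j^{-k}-\operatorname{tr}G^{-k}|\le\|G_j^{-1}\|^k$. Combining this with Step 1 and the moment bound for Gaussian quadratic forms, we get

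$$
q_j=m_1+O_*(N^{-1/2}),\qquad r_j=m_2+O_*(N^{-1/2}).
$$

Let $\theta_j=(z_j+p_jq_j)^{-1}$, so that $(1+a_jq_j)^{-1}=z_j\theta_j$. Both $\theta_j$ and $1/\theta_j$ are $O_*(1)$. The identity $\operatorname{tr}(G^{-1}G)=N$ reads $\sum p_jq_j\theta_j=\sum p_j$. Equivalently, $\sum\pi_j\theta_j(q_j-1)=0$ for the probability weights $\pi_j=p_jz_j/(ND)$. Since $1/\sum\pi_j\theta_j\le\sum\pi_j/\theta_j$,

$$
|m_1-1|\le\Big(\sum_j\pi_j\theta_j|q_j-m_1|\Big)\Big(\sum_j\pi_j/\theta_j\Big)=O_*(N^{-1/2}).
$$

It follows that $\theta_j=1+O_*(N^{-1/2})$.

*Step 4: the risk.* Expanding $m_1=\operatorname{tr}(G^{-2}G)/N$ and $V$ by Sherman–Morrison gives

$$
m_1=\frac1N\sum_jp_jz_j\theta_j^2r_j=Dm_2+O_*(N^{-1/2}),\qquad V=\frac1N\sum_jp_j^2\theta_j^2r_j=(1-D)m_2+O_*(N^{-1/2}).
$$

Therefore

$$
1+V(A)=1/D+O_*(N^{-1/2}). \tag{8}
$$

Lemma A.1 gives $D(A_{-j})=D+O(1/N)$, so (8), applied with $\delta/2$, holds for $V(A_{-j})$ as well. Substituting in (7), we obtain

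$$
b_j=z_j^2\,\mathbb E[\theta_j^2(1+\psi_j)]=z_j^2\big(1/D+O(N^{-1/2})\big).
$$

*Part (b).* Fix $\eta\le1/8$. We first show that, for $N$ large in terms of $\eta$,

$$
D(A)<2\eta\quad\Longrightarrow\quad\Pr\big(V(A)\ge1/(4\eta)\big)\ge1/2. \tag{9}
$$

Append to $A$ a further $M$ eigenvalues equal to $\lambda N/M$, and let $M\to\infty$. The new value of $V$ converges almost surely to

$$
V_\lambda=N^{-2}\sum_ia_i^2\|(G+\lambda I)^{-1}g_i\|^2\le V(A).
$$

The new value of $D$ converges to $1-N^{-1}\sum_ip_i(\xi_\lambda)^2$, where $\sum_ip_i(\xi_\lambda)+\xi_\lambda\lambda N=N$. This limit moves continuously from $D(A)$ to 1 as $\lambda$ runs over $(0,\infty)$. Choose $\lambda$ to make it $2\eta$. The constants in (8) do not depend on $M$, so Fatou's lemma gives $\|1+V_\lambda-1/(2\eta)\|_{L^2}=O(N^{-1/2})$. This proves (9).

Now let $D(A)<\eta$, and let $i=0$ or $i>(1+\zeta)N$. For large $N$, $A_{-i}$ has rank above $N$. Moreover $D(A_{-i})<2\eta$, since otherwise Lemma A.1 would give $D(A)\ge\eta$. By (9) and the Paley–Zygmund inequality, $\psi_i\ge1/(8\eta)$ with probability at least $1/24$.

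For $i>0$, the ordering of the eigenvalues gives $a_iq_i\le g_i^\top(\sum_{1\le r<i}g_rg_r^\top)^{-1}g_i$. The right side has mean $N/(i-N-2)\le2/\zeta$. So $a_iq_i\le100/\zeta$ except with probability $1/50$. This is trivially true for $i=0$ too. By (7),

$$
b_i\ge\Big(\frac1{24}-\frac1{50}\Big)\Big(\frac\zeta{101}\Big)^2\frac1{8\eta},
$$

which exceeds $2/\zeta$ for small $\eta$. ∎

## B Proof of Statements in Section 3

**Proof of Lemma 3.2.** Fix $(\xi,\delta)$. Temporarily allow the kept mass $R$ to use levels in $[0,\infty]$, with the remaining mass at level 0. Consider the vectors

$$
\Big(\sum_\ell\frac{v_\ell+\int s_\ell z_\ell^2}{\delta_\ell},\ \ \Big(\int p_\ell-n_\ell\Big)_\ell,\ \ \Big(\int p_\ell^2-n_\ell(1-\delta_\ell)\Big)_\ell\Big).
$$

They form a compact convex set $\mathcal K$. Indeed, the contribution of each direction, recorded together with its kept mass, ranges over the convex hull of a compact set. Carathéodory's theorem realizes every point of this hull with finite support.

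Minimize the inner product with $(1,\lambda,\gamma)$ over $\mathcal K$. Each unit of mass kept in direction $i$ lowers it by at most $\phi_i$, with equality at a maximizer of (2). The minimum is therefore the expression in braces in (3).

By the minimax theorem, the supremum over $(\lambda,\gamma)$ is the least first coordinate among points of $\mathcal K$ whose other coordinates vanish, or $+\infty$ if there is none. Those constraints say exactly that the design has parameters $\xi_\ell$ and $D_\ell=\delta_\ell$. The first coordinate is then $F$.

Now take the infimum over $(\xi,\delta)$. Kept levels $0$ and $\infty$ can be replaced by $1/t$ and $t$, and $F$ converges as $t\to\infty$ by Lemma A.1. Hence $\Phi=\inf_xF(x)$. Finally, equal levels on any $R$ directions give $D_\ell=1-n_\ell/R\ge c$, so $\Phi\le1/c$. ∎

**Proof of Lemma 3.3.** Note that $L\le1/c$. For $\eta\in(0,1)$, define

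$$
\alpha=\epsilon c^2\eta/100,\qquad\zeta=\epsilon\alpha^2/8,\qquad\eta'=\min\{\zeta^3/4,\ \eta(\zeta)\},
$$

with $\eta(\zeta)$ from Proposition 2.1(b). Iterating $\eta\mapsto\eta'$ from $1/2$ gives $L+1$ disjoint intervals $[\eta',\eta)$. Choose one that contains no $D_\ell(x)$. Call $\ell$ *regular* if $D_\ell\ge\eta$ and *singular* if $D_\ell<\eta'$.

Arrange the atoms of $x$ along $(0,d]$ in order of nonincreasing level. This gives step functions $a(y)$ and $s_\ell(y)$. If $x$ comes from $W$, let the eigenvector $u_j$ occupy $(j-1,j]$. For each singular $\ell$, put

$$
y_-=n_\ell-\alpha R,\qquad y_+=n_\ell+\zeta R,
$$

and raise all levels on $(y_-,y_+]$ to $a(y_-)$. These windows are disjoint and lie in $(0,R)$. The result is a design $x'$ with nonincreasing levels. Below, $\xi',p',z',D'$ refer to $x'$.

*Regular $\ell$.* The changed mass is at most $2\alpha R/c\le(\epsilon/50)\,n_\ell D_\ell$. At the old $\xi_\ell$, this bounds the changes in $\int p_\ell$ and $\int p_\ell z_\ell$. The numerator of $F_\ell$ does not increase, because levels were only raised. Lemma A.1 gives

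$$
D_\ell'\ge\eta/2,\qquad F_\ell(x')\le(1+\epsilon/3)F_\ell(x).
$$

If $x$ comes from $W$ and $R$ is large, Proposition 2.1(a) bounds $F_\ell(x)$ by $1+\epsilon/3$ times the true weighted risk of group $\ell$.

*Singular $\ell$.* Drop the subscript. We have $u:=\int_0^nz=\int_n^dp$. Either $p\ge1/2$ on $(0,n]$ or $z\ge1/2$ on $(n,d]$. In both cases $u\le2nD\le2\eta'R$. Monotonicity gives

$$
z(y_-)\le2\eta'/\alpha\le1/2,\qquad p(y_+)\le2\eta'/\zeta\le\zeta^2/2 .
$$

Hence all levels beyond $y_+$, in both designs, are at most $\zeta^2a(y_-)$.

Let $z^*$ be the value of $z'$ on the window, which is its maximum on $(0,y_+]$. The equation $\int p'=n$ becomes

$$
\int_0^{y_+}z'=\zeta R+\int_{y_+}^Rp'. \tag{10}
$$

Thus $z^*\ge\zeta$, so $\xi'a(y_-)\le1/\zeta$ and $p'\le\zeta$ beyond $y_+$. Using (10) again gives $z^*\le2\zeta/\alpha\le1/2$. So $p'\ge1/2$ on $(0,y_+]$, and (10) yields $D'\ge\zeta/2$. With $t=v+\int_{y_+}^ds$, we obtain

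$$
F_\ell(x')\le\frac2\zeta\Big(t+\frac{4\zeta^2}{\alpha^2}\operatorname{tr}S_\ell\Big)=\frac{2t}\zeta+\epsilon\operatorname{tr}S_\ell .
$$

In the old design $z\ge1/2$ beyond $y_+$, so $F_\ell(x)\ge t/(4\eta')\ge2t/\zeta$. If $x$ comes from $W$, Proposition 2.1(b) shows that the true weighted risk of group $\ell$ is also at least $2t/\zeta$, because $y_+\ge(1+\zeta)n$.

Summing over $\ell$ proves both inequalities. The possible values of $\eta$ lie in a finite set determined by $(c,\epsilon)$, so $\delta_0$ and $R_0$ are uniform. ∎

**Proof of Lemma 3.4.** Constants here depend on $(c,\delta_0)$.

*First part (discretization).* Take a design $x$ with all $D_\ell\ge\delta_0$. Put $M=\log(1/h)$ and $t_\ell=-\log\xi_\ell$. Let $\chi(t)\in[0,2LM]$ be the length of

$$
(-\infty,t]\cap\bigcup_\ell[t_\ell-M,\,t_\ell+M].
$$

If $|t-t_\ell|\le M$, then $\chi(t)-\chi(t_\ell)=t-t_\ell$. Otherwise these two differences have the same sign, and both have magnitude at least $M$.

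Apply $\chi$ to every $t_\ell$ and to the logarithm of every positive level. Then round down to multiples of $h$. Since $p_\ell$ is the logistic function of $\log a-t_\ell$, each of its values changes by at most $2h$. The new design is feasible in Step 1 when $\delta_\ell$ is $D_\ell-2h/c$ rounded down to a multiple of $h$. Its objective is at most $F(x)+O(h)$.

*Second part (rounding).* Apart from nonnegativity, at most $d+2L+1$ constraints are tight at a vertex. Every direction uses at least one level, so at most $f=2L+1$ directions are split.

Step 2 only raises levels, and leaves between $R$ and $R+f$ of them positive. Every direction removed in Step 3 has $\sum_\ell s_{\ell i}\le1/R$, since at least $R$ others have no smaller value. At the grid value of $\xi$, the numerators therefore increase by at most $f/R$. The quantities $\int p_\ell$ and $\int p_\ell z_\ell$ change by at most $2f$.

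Lemma A.1 now shows that the output has $D_\ell\ge\delta_0/4$, and that its $F$ exceeds the value of the program by $O(h+1/R)$ at most. Proposition 2.1(a) completes the proof. ∎

**Proof of Theorem 3.5.** (a) Lemmas 3.2 and 3.3 give $\Phi\le(1+\epsilon)\mathcal R^*+\epsilon$. They also bound the infimum in Lemma 3.4 by $(1+\epsilon)\Phi+\epsilon$. Since $\Phi\le1/c$, we obtain (4) by rescaling $\epsilon$ and taking $h$ small and $R$ large.

(b) The normalization again gives $L\le1/c$. A design with some $D_\ell<c^2/2$ has $F>2/c$. So the infimum in Lemma 3.4 equals $\Phi$, which gives the upper bound.

For the lower bound, take any $W$. If some $D_\ell<\eta(c^2)$, Proposition 2.1(b) gives $\mathcal R(W)\ge2/c>\Phi$. Otherwise Proposition 2.1(a) gives $\mathcal R(W)\ge F(A)-CR^{-1/2}\ge\Phi-CR^{-1/2}$.

In both cases, the individual risks follow from $D_\ell\ge\delta_0/4$ and Proposition 2.1(a). ∎

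**Proof of Proposition 3.6.** After rescaling, Theorem 3.5(a) gives $\mathcal R^*(w')\to\Phi_\infty(w')$ for every positive $w'$. Each $\mathcal R^*$ is an infimum of linear functions of the weights. Hence $\Phi_\infty$ is concave, and so differentiable almost everywhere.

The vectors $(\mathcal R_k(W))_k$ are eventually bounded. Any limit point $r$ satisfies $w^\top r=\Phi_\infty(w)$ and $w'^\top r\ge\Phi_\infty(w')$ for all $w'$. Thus $r$ is a supergradient at $w$, and it equals the gradient whenever the gradient exists. ∎

## C Proof of Statements in Section 4

**Proof of Lemma 4.2.** Let $\rho_k=N_k/R$, so $(\rho_1,\rho_2)=(1/4,1/2)$. Write $P_k=\rho_k\Pi+Y_k$, where $Y_k=\Pi Y_k\Pi$ is traceless. Then

$$
D_k=1-\rho_k-\frac{2\|Y_k\|_2^2}{\rho_k},\qquad Z_k^2=I-\rho_k(2-\rho_k)\Pi-2(1-\rho_k)Y_k+Y_k^2. \tag{11}
$$

The numerator for task $k$ is $1+\tau((I+H_k)Z_k^2)$. Setting $Y_k=0$ gives $F(\Pi)=F_0-\tau(\bar B\Pi)$. Since $D_k\le1-\rho_k$,

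$$
F(A)-F(\Pi)\ge\sum_kw_k\big(\tfrac12\|Y_k\|_2^2-2h\|Y_k\|_2\big).
$$

For the lower bound we may assume $F(A)\le F(\Pi)$, and hence $\|Y_k\|_2=O(h)$.

Put $Y_k=\rho_k(1-\rho_k)U_k$. Expanding with (11) gives

$$
F(A)=F(\Pi)+\sum_kw_k\Big[\rho_k(4-\rho_k)\|U_k\|_2^2-2\rho_k(1-\rho_k)\tau(H_kU_k)\Big]+O(h^3). \tag{12}
$$

The quadratic coefficients are $5/16$ and $7/6$, with sum $\kappa$. Also $\sum_kw_k\rho_k(1-\rho_k)H_k=\bar T$.

The two tasks share $A$, so $P_2Z_1=rP_1Z_2$ with $r=\xi_2/\xi_1$. Subtracting $3P_1Z_2$ gives

$$
(r-3)P_1Z_2=\tfrac38(U_2-U_1)+2Y_1Y_2. \tag{13}
$$

Since $\tau(P_1Z_2)=1/16+O(h^2)$, taking traces gives $r-3=O(h^2)$. Then (13) gives $\|U_2-U_1\|_1=O(h^2)$.

Let $U=(\frac5{16}U_1+\frac76U_2)/\kappa$. Use convexity on the quadratic terms of (12), and replace $U_k$ by $U$ in the linear terms. This yields

$$
F(A)\ge F(\Pi)+\kappa\|U\|_2^2-2\tau(\bar TU)-O(h^3).
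$$

As $U=\Pi U\Pi$, completing the square proves the lower bound.

For the upper bound, $U=\Pi\bar T\Pi/\kappa$ is traceless. Put $P_1=\frac14\Pi+\frac3{16}U$ and $A=P_1(I-P_1)^{-1}$, so that $\xi_1=1$ and $U_1=U$. The positive eigenvalues of $A$ agree up to a factor $1+O(h)$, so $\|Y_2\|=O(h)$. Equation (13) gives $\|U_2-U\|=O(h^2)$. Substituting in (12) proves the claim. ∎

**Proof of Lemma 4.3.** Split $\Pi$ into $m\times m$ blocks $\Pi_{ij}$. Summing over unordered pairs of distinct indices,

$$
4nJ(\Pi)=\sum_{\{i,j\}}\Big[(t_i-t_j)^2\|\Pi_{ij}\|_2^2-2B_{ij}\tau(\Pi_{ij})\Big]-\sum_iB_{ii}\tau(\Pi_{ii}). \tag{14}
$$

*First part (lower bound).* Since $\omega_m\ge0$, we may assume $J(\Pi)\le0$. Completing squares in (14) gives $\|\Pi_{ij}\|_2=O(\epsilon)$ whenever $t_i\ne t_j$.

For a signed index $i$, let $Q_i$ be the spectral projection of $\Pi_{ii}$ for $[1/2,1]$. Because $\Pi^2=\Pi$,

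$$
\|\Pi_{ii}-Q_i\|_2^2\le\tau(\Pi_{ii}-\Pi_{ii}^2)=\sum_{r\ne i}\|\Pi_{ir}\|_2^2=O(\epsilon^2).
$$

For distinct signed $i,j$, define the self-adjoint map $\mathcal M(Y)=Q_iY+YQ_j-Y$. The $(i,j)$ block of $\Pi^2=\Pi$ gives

$$
\mathcal M(\Pi_{ij})=(Q_i-\Pi_{ii})\Pi_{ij}+\Pi_{ij}(Q_j-\Pi_{jj})-\sum_{r\ne i,j}\Pi_{ir}\Pi_{rj}.
$$

Hence $\|\mathcal M(\Pi_{ij})\|_1=O(\epsilon^2)$. Put $\Theta_{ij}=Q_i(I-Q_j)+(I-Q_i)Q_j$. Direct multiplication shows

$$
\mathcal M^2(I)=I-\Theta_{ij},\qquad\|\mathcal M(I)\|\le1,\qquad\|\Theta_{ij}\|_2^2=\tau(\Theta_{ij})=\|Q_i-Q_j\|_2^2 .
$$

It follows that

$$
\tau(\Pi_{ij})=\tau(\Theta_{ij}^\top\Pi_{ij})+\tau\big(\mathcal M(I)\,\mathcal M(\Pi_{ij})\big)\le\|Q_i-Q_j\|_2\|\Pi_{ij}\|_2+O(\epsilon^2).
$$

For a pair of the same sign, the bracket in (14) is therefore at least $-\epsilon^2\mu_{|i||j|}^2\|Q_i-Q_j\|_2^2-O(\epsilon^3)$. All other brackets are nonnegative. Replacing $\Pi_{ii}$ by $Q_i$ in the last sum costs $O(\epsilon^3)$. Each of the two signs thus contributes at least $-\epsilon^2\omega_m-O(\epsilon^3)$.

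*Second part (upper bound).* Take maximizers in (6) and put $Q=\operatorname{diag}(Q_1,\dots,Q_n)$. Let $Y$ be the symmetric block matrix with $Y_{ii}=0$ and $Y_{ij}=\mu_{ij}\Theta_{ij}/|i-j|$. Then $Y=QY(I-Q)+(I-Q)YQ$. So the antisymmetric matrix $\Omega=YQ-QY$ satisfies $\Omega Q-Q\Omega=Y$. Hence

$$
\Pi_0=e^{\epsilon\Omega}Qe^{-\epsilon\Omega}=Q+\epsilon Y+O(\epsilon^2)
$$

is a projection, with the error measured in operator norm.

Use $\Pi_0$ on the positive indices and again on the negative ones. On the spare indices use any projection of rank $2nm-2\operatorname{rank}\Pi_0$. The resulting $\Pi$ has rank $2nm$, and the two copies cancel in $\tau(T\Pi)$. Equation (14) gives $4nJ(\Pi)=-2\epsilon^2\omega_m+O(\epsilon^3)$.

All constants come from finite sums of the coefficients and from the exponential series. They are computable and independent of $m$. ∎

**Proof of Lemma 4.4.** We use the synchronous form of $\mathrm{MIP}^*=\mathrm{RE}$ (Ji et al., 2020; see Goldbring & Hart, 2020, Theorems 3.4 and 3.7, and Kim et al., 2018, Theorem 3.6). It states that from a Turing machine one can compute a finite question set, a rational distribution $\pi$ on question pairs, an answer set $[q]$, and a set $\mathcal L$ of losing tuples with the following property. Define

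$$
\operatorname{loss}(E)=\sum_{(x,y,a,b)\in\mathcal L}\pi(x,y)\,\tau(E_a^xE_b^y).
$$

Consider its infimum over finite-dimensional projections with $\sum_aE_a^x=I$ for every $x$. This infimum is 0 if the machine halts, and at least $1/2$ otherwise. Real projections suffice, since identifying $\mathbb C^m$ with $\mathbb R^{2m}$ preserves these traces.

For arbitrary projections $Q_a^x$, put

$$
\mathcal E(Q)=\operatorname{loss}(Q)+\Lambda\sum_x\Big\|I-\sum_aQ_a^x\Big\|_2^2,\qquad\Lambda=(25q^5)^4 .
$$

All terms are nonnegative, so $\inf\mathcal E=0$ if the machine halts.

Conversely, suppose $\mathcal E(Q)\le1/4$. We round $Q$ to exact measurements, in the spirit of Kim et al. (2018, Lemma 3.5). Fix $x$, omit it from the notation, and put $\theta=\Lambda^{-1/2}$. Then

$$
\sum_{b\ne a}\|Q_bQ_a\|_2^2=\tau\Big(Q_a\Big(\sum_bQ_b-I\Big)\Big)\le\theta .
$$

So $H=\sum_bbQ_b$ satisfies $\|(H-aI)Q_a\|_2\le q^{3/2}\sqrt\theta$. Assign each eigenvalue of $H$ to a nearest element of $[q]$, and let $E_a$ be the resulting spectral projections. They sum to $I$, and $\|(I-E_a)Q_a\|_2\le2q^{3/2}\sqrt\theta$. The identity

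$$
E_a-Q_a=E_a\Big(I-\sum_bQ_b\Big)-(I-E_a)Q_a+\sum_{b\ne a}E_a(I-E_b)Q_b
$$

gives $\|E_a-Q_a\|_2\le3q^{5/2}\sqrt\theta$. Thus $\operatorname{loss}(E)\le1/4+6q^{9/2}\sqrt\theta<1/2$, and the machine halts.

Finally, relabel the projections $Q_1,\dots,Q_n$, adding an unused one if $n$ is odd. Expanding $\mathcal E$ gives a constant $e$, terms linear in $\tau(Q_i)$, and terms $c_{ij}\tau(Q_iQ_j)$ for $i<j$ with $c_{ij}\ge0$. Substitute

$$
2\tau(Q_iQ_j)=\tau(Q_i)+\tau(Q_j)-\|Q_i-Q_j\|_2^2 .
$$

Then $e-\mathcal E$ is the objective in (6), with $\mu_{ij}^2=c_{ij}/2$. Replace the $\mu_{ij}$ by nonnegative rationals whose squares have total error at most $1/16$, and take $\omega_0=e-1/16$. ∎

**Proof of Theorem 4.1.** *First part (existence).* Let $F_m^*=\inf_AF(A)$ in (5). Taking $A$ to be a projection bounds both $F_m^*$ and $\mathcal R_m^*$ by a constant for large $m$. Since $\sigma_k^2=1$, equation (1) and Proposition 2.1(b) let us restrict both infima to $D_1,D_2\ge\delta$ for a fixed $\delta>0$. Proposition 2.1(a) then gives $\mathcal R_m^*-F_m^*\to0$.

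Fix a matrix $A$ for multiplicity $m_0$, and write $m=qm_0+s$ with $0\le s<m_0$. Take the direct sum of $q$ copies of $A$ and $s$ copies of a fixed matrix for multiplicity 1. By Lemma A.1, its value of $F$ tends to $F(A)$. Therefore

$$
\lim_m\mathcal R_m^*=\lim_mF_m^*=\inf_mF_m^* .
$$

*Second part (reduction).* Take the data of Lemma 4.4, and form $T,B$ with a small rational $\epsilon$. Put $d_0=4n$ and $\eta=\epsilon^3$. The linear map $(H_1,H_2)\mapsto(\bar B,\bar T)$ in Lemma 4.2 is rational and invertible. So we can choose rational $\Gamma_1,\Gamma_2$ with $\|\Gamma_k-I\|=O(\eta)$ for which

$$
\bar T=\kappa\eta T,\qquad\bar B=\kappa\eta^2(B-T^2).
$$

Since $\tau(T^2\Pi)-\|\Pi T\Pi\|_2^2=\frac12\|T\Pi-\Pi T\|_2^2$, we have

$$
-\tau(\bar B\Pi)-\kappa^{-1}\|\Pi\bar T\Pi\|_2^2=\kappa\eta^2J(\Pi).
$$

The lower and upper bounds in Lemmas 4.2 and 4.3 now give, uniformly in $m$,

$$
F_m^*=F_0-\frac{\kappa\epsilon^8}{2n}\big(\omega_m+O(\epsilon)\big).
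$$

The implied constant is computable, and $F_0$ is rational and independent of $m$. Choose $\epsilon$ so that Lemma 4.2 applies, $\|\Gamma_k-I\|\le1/2$, and the $O(\epsilon)$ term is at most $1/32$ in absolute value. Taking the infimum over $m$ and applying Lemma 4.4 proves the theorem with

$$
r=F_0-\frac{\kappa\epsilon^8}{2n}\Big(\omega_0-\frac1{32}\Big),\qquad r'=F_0-\frac{\kappa\epsilon^8}{2n}\Big(\omega_0-\frac3{32}\Big).\qquad∎
$$
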